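# Individualized treatment rules on deep balanced hierarchies: adaptive trials need a sample size nearly linear in the number of treatments

Claude

*Autonomous unpublished manuscript*

**Abstract:** When treatments form a tree, an individualized treatment rule can choose among them by descending from the root. Such top–down rules for $m$ treatments have at least order $m$ parameters, and each patient reveals one of $m$ outcomes. General theory therefore asks for order $m^2/\varepsilon^2$ patients to come within $\varepsilon$ of the best rule. We construct a response-adaptive trial that needs only $m^{1+o(1)}/\varepsilon^2$. The result holds for independent, identically distributed patients with bounded outcomes, when $1/\varepsilon$ is at most polynomial in $m$ and both the VC dimension of the splits and the number of siblings along each path are $m^{o(1)}$. Linear rules of fixed dimension on a balanced binary tree are an example. No outcome model, similarity among siblings or dominating path is assumed, and the average regret of the enrolled patients obeys the same bound. For linear rules on complete trees, we prove that order $m/\varepsilon^2$ patients are needed even if all potential outcomes are observed, and order $m^2/\varepsilon^2$ if the design is fixed or the tree is flat. The rule we return is randomized and need not be top–down, and the procedure is not computationally efficient.

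**Keywords and phrases:** Adaptive design, contextual bandit, hierarchical treatments, minimax regret, precision medicine.

## 1. Introduction

Precision medicine seeks individualized treatment rules (ITRs), which recommend a treatment from the covariates of a patient. Indirect methods derive an ITR from a fitted outcome model [19]. Direct methods, such as outcome weighted learning [21], search a class of rules for one of high value and need no such model. This robustness becomes expensive when there are many treatments.

Large collections of treatments usually come with a hierarchy of classes and subclasses. Fan et al. [13] proposed to estimate ITRs that follow the hierarchy from the top down. They proved Fisher consistency under a dominating path assumption and a condition on negative rewards, and obtained convergence rates for a given assignment mechanism. Their work raises a basic question: how many patients can a hierarchy save, if it restricts only the form of the rule and not the outcomes?

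Existing theory shows no saving. With $m$ treatments and $p$ covariates, linear top–down rules and flat linear rules both have Natarajan dimension $pm$ up to logarithms [9]. General regret bounds for $n$ patients multiply the complexity of the class by $m$, because only one outcome per patient is seen. This is so for fixed designs [22] and for adaptive ones [1, 4, 8]. The resulting rate is at best $m/\sqrt n$.

Beygelzimer and Langford [5] and Majzoubi et al. [17] used tree-structured rules to reduce computation. The bounds in [17] assume a correctly specified class and still require at least order $m^2$ observations. Erez et al. [11, 12] removed the extra factor $m$ from the leading term when the outcome vector is sparse. Other work uses a hierarchy to constrain the outcomes [20]. Without covariates, Eldowa et al. [10] showed that tree-structured similarity cannot in general be exploited from one observation per round.

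In this paper, we show that a deep hierarchy removes almost the whole cost of the unobserved outcomes, provided the trial is adaptive. There are three contributions. First, we design a trial that scouts a few treatments of a subtree, locates the patients whom the subtree may help, and tests its other treatments on those patients. Second, we bound its regret for every tree and every distribution of bounded outcomes (Theorem 1). Third, we prove lower bounds showing that both depth and adaptivity are necessary (Theorem 2). For linear rules with fixed $p$ and $m^{-O(1)}\le\varepsilon\le 1/100$, the sample sizes are as follows.

| Tree | Data | Patients needed for regret $\varepsilon$ |
|---|---|---|
| Flat | Adaptive trial | at least order $m^2/\varepsilon^2$ |
| Complete binary | Fixed design | at least order $m^2/\varepsilon^2$ |
| Complete binary | Adaptive trial | $m^{1+o(1)}/\varepsilon^2$ |
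| Complete binary | All $m$ outcomes of each patient | at least order $m/\varepsilon^2$ |

The trial combines several known devices: a finite cover built from pilot covariates [6], specialist experts [14], implicit exploration [18], multiplicative prices for packing [15], weight doubling as in Winnow and online set cover [2, 16], and precision sampling [3]. The new part is the recursion along the tree and the proof that it misses no benefit while exploring little. The lower bounds use the change of measure of [4]. The flat case adapts the hidden permutation of Daniely and Helbertal [8].

Section 2 describes the trial, Section 3 states the theory, and Section 4 discusses limitations. All proofs are in the Appendices.

## 2. Methodology

In this section, we first define the problem. We then describe the experiment on one batch of patients and explain how the hierarchy directs a sequence of batches.

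### 2.1. Individualized treatment rules and the top–down strategy

The treatments are the leaves $1,\dots,m$ of a rooted tree, numbered from left to right, with $m\ge2$. Every other node has at least two children. Let $m_v$ be the number of leaves under node $v$, and put
$$D=\max_{1\le a\le m}\ \sum_{v\text{ on the path to }a}|\mathrm{Sib}(v)|,$$
where $\mathrm{Sib}(v)$ is the set of siblings of $v$. A complete $b$-ary tree of depth $h$ has $m=b^h$ and $D=h(b-1)$. The flat tree is the case $h=1$.

Patient $t$ has covariates $X_t\in\mathcal X$ with distribution $P$ and potential outcomes $R_t(1),\dots,R_t(m)\in[0,1]$. Patients are independent and identically distributed, and their distribution is unknown. An ITR $\pi$ may be randomized, and its value is $\mathcal V(\pi)=E\sum_a\pi(a|X)R(a)$.

Let $\mathcal S$ be a class of subsets of $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. We assume the usual measurability condition of [7], which holds for halfspaces.

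**Definition 1 (top–down rule).** *For every pair of siblings $c,c'$ with $c$ on the left, choose $S_{cc'}\in\mathcal S$. At $x$, node $c$ beats $c'$ if $x\in S_{cc'}$, and otherwise $c'$ beats $c$. Suppose that at every $x$ each nonleaf node has a child that beats all its siblings. The rule that follows these winners from the root to a leaf is a top–down rule.*

Let $\Pi$ be any nonempty class of top–down rules, and put $\mathcal V^*=\sup_{\mathcal D\in\Pi}\mathcal V(\mathcal D)$.

**Remark 1.** The linear rules of Fan et al. [13] move to the child $c$ maximizing $\langle \boldsymbol f(x),\boldsymbol\xi_c\rangle$, where $\boldsymbol f$ is affine on $\mathbb R^p$ and $\boldsymbol\xi_c$ is the embedded point of $c$. With ties broken to the left, they satisfy Definition 1 with $d=p+1$. In that embedding, siblings form a nondegenerate simplex, and sibling differences at distinct nodes are orthogonal. Hence these are exactly the rules given by arbitrary affine scores at the nodes. We call them *linear top–down rules*.

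An *adaptive trial* chooses the treatment $A_t$ from $X_t$, the earlier data and external randomness. It then observes $R_t=R_t(A_t)$. After $n$ patients it returns an ITR $\hat\pi$, not necessarily in $\Pi$. The regrets of future patients and of enrolled patients are
$$\mathrm{Reg}_n=\mathcal V^*-E\mathcal V(\hat\pi),\qquad \overline{\mathrm{Reg}}_n=\mathcal V^*-\frac1n\sum_{t=1}^nER_t .$$

### 2.2. Testing all treatments on one batch

The trial consists of *phases*. A phase receives a reference rule $\pi$ and an accuracy $\varepsilon\in\{1/2,1/4,\dots\}$, and tries to improve $\pi$. Fix integers $n\ge2$ and $J\ge1$, and define
$$
\begin{gathered}
L=\lceil100\,dD\log_2n\rceil,\qquad B=Lm^{1/J},\qquad N=\lceil m^{1+2/J}\rceil L^{7J+12}\varepsilon^{-2},\\
\kappa=\frac{\varepsilon}{L^{2J+1}},\qquad \theta=\frac{\varepsilon}{BL^{J+2}},\qquad \lambda=\frac{\varepsilon}{B^2L^{4J+6}},\qquad \tau=\frac{8L^2}{\lambda N}.
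\end{gathered}\tag{2.1}
$$
A phase enrolls $L^{2J}N$ patients and is used only when this number is at most $n$.

The phase starts with two pilot groups of $N$ patients each, treated by $\pi$. Let $\mathcal S_0\subset\mathcal S$ contain one representative for each trace of $\mathcal S$ on the covariates of the first group. Let $\mathcal G$ consist of $\mathcal X$ and all intersections of at most $D$ sets that belong to $\mathcal S_0$ or have their complement there. With $\mu$ the empirical covariate distribution of the second group, put
$$\omega_v(g)=\mu(g)+m_v/m,\qquad g\in\mathcal G.$$

A *batch* has $N$ patients, with empirical covariate distribution $P_N$. Its input is a set $C_a\subset\mathcal X$ and an effort $e_a\in(0,1]$ for each treatment $a$. These specify where and how intensively $a$ is tested. Define
$$s_a=1+\sum_{a'\le a}e_{a'}1_{C_{a'}},\qquad \zeta_a=\lambda s_a,\qquad \tilde C_a=C_a\cap\{\zeta_a\le\tfrac1{10}\},\qquad q_a=\frac{e_a1_{\tilde C_a}}{Ls_a}.$$

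**Algorithm 1: one batch.**

1. *Offer.* Place consecutive intervals of lengths $q_1(X_t),\dots,q_m(X_t)$ in $[0,1/2]$, starting at $0$. Draw a uniform variable on $[0,1]$. If it falls in interval $a$, patient $t$ is offered to $a$; write $O_{at}$ for this indicator. If it exceeds $1/2$, the patient is a control; write $O_{0t}$ for this indicator. Patients who are not offered follow $\pi$.

2. *Gate.* Each treatment $a$ keeps its own weights, initially $w_0=1$ and $w(g)=1/|\mathcal G|$ for $g\in\mathcal G$. For $x\in\tilde C_a$ put
$$W=\sum_{g\ni x}w(g),\qquad \zeta=\zeta_a(x),\qquad z=\frac{\zeta W}{\zeta W+\lambda w_0}.$$
An offered patient with covariates $x$ receives $a$ with probability $z$ (write $I=1$) and otherwise follows $\pi$ (write $I=0$). Set $\ell=1-R_t$, $\hat\ell_1=I\ell/(z+\zeta)$ and $\hat\ell_0=(1-I)\ell/(1-z)$. Update
$$w(g)\leftarrow w(g)(1-5\zeta^2)e^{\zeta(\ell-\hat\ell_1)}\ \text{ for } g\ni x,\qquad w_0\leftarrow w_0(1-5\lambda\zeta)e^{\lambda(\ell-\hat\ell_0)}.$$
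Let $\bar z_a(x)$ be the average, over $t=1,\dots,N$, of the value of $z$ at $x$ just before patient $t$.

3. *Estimate.* After the batch, compute
$$\hat u_a(g)=\frac1N\sum_{t:\,X_t\in g\cap\tilde C_a}R_t\Big\{\frac{O_{at}}{q_a(X_t)}-2O_{0t}\Big\}.$$

4. *Price.* Start from the measure $\beta=\lambda P_N$ and take $a=1,\dots,m$ in turn. While some $g\in\mathcal G$ satisfies
$$\min\{1,\hat u_a(g)\}\ge\beta(g\cap\tilde C_a)+\tau/e_a,\tag{2.2}$$
take the first such $g$ in a fixed order, record $(a,g\cap\tilde C_a)$, and double $\beta$ on $g\cap\tilde C_a$. Let $\beta_a$ be the measure added during the turn of $a$.

5. *Output.* The *signal* of $a$ is the measure $\sigma_a=\beta_a+20\lambda e_aP_N(\,\cdot\cap C_a)$. The batch is *successful* if $\sum_a\beta_a(\mathcal X)\ge\kappa$.

Write the recorded pairs as $(a_j,Z_j)$, $j=1,\dots,k$, and put $\varphi=L^{-1}\sum_j1_{Z_j}$. The *candidate rule* $\pi'$ of the batch selects index $j$, and gives $a_j$, with probability
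$$\frac{1_{Z_j}(x)\,\bar z_{a_j}(x)}{L\max\{1,\varphi(x)\}}.\tag{2.3}$$
With the remaining probability it follows $\pi$.

The gate limits the harm done by testing inferior treatments. The prices keep different treatments from repeatedly claiming credit for the same patients.

### 2.3. Scouting and focusing along the hierarchy

For $i=0,\dots,J$, a *level-$i$ block* is a node $v$ with $m_v\le m^{i/J}$ that has no proper ancestor with this property. The level-0 blocks are the leaves, and the only level-$J$ block is the root. The *parts* of a level-$i$ block are the level-$(i-1)$ blocks in its subtree.

A *level-$i$ run* takes an input $(C_v,e_v)$ for every level-$i$ block $v$ and returns a measure $\sigma_v$ carried by $C_v$. A level-0 run is a batch.

**Algorithm 2: a level-$i$ run, $i\ge1$.** Set $\alpha_v(g)=1/(m|\mathcal G|)$ for all blocks $v$ and all $g\in\mathcal G$. Repeat the following steps $8L$ times.

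1. For each $v$, put $F_v=\{x:\sum_{g\ni x}\alpha_v(g)\ge1\}$. Independently for each $v$, order its parts uniformly at random. Let $r(c)\in\{1,2,\dots\}$ be the rank of part $c$.
2. *Scout.* Perform one level-$(i-1)$ run in which every part $c$ of every $v$ has input $(C_v\setminus F_v,\ e_v/r(c))$. Let $\sigma_v^{\rm s}$ be the sum of the outputs of the parts of $v$.
3. *Focus.* Perform one level-$(i-1)$ run in which every part of every $v$ has input $(C_v\cap F_v,\ e_v)$. Define $\sigma_v^{\rm f}$ likewise.
4. Double $\alpha_v(g)$ whenever $\sigma_v^{\rm s}(g)\ge\theta\omega_v(g)$.

The output $\sigma_v$ is the sum of $\sigma_v^{\rm s}+\sigma_v^{\rm f}$ over the iterations.

Scouting is cheap because the efforts $1/r(c)$ have a logarithmic sum. Arbitrary outcomes can create false leads, but the sets $F_v$ grow only in proportion to the signals. Thus following every lead remains cheap until the signals are large enough to yield a better rule.

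After its pilot, a phase starts a level-$J$ run with input $(\mathcal X,1)$. It stops at the first successful batch and returns the candidate rule of that batch. If no batch succeeds, it returns $\pi$. The remaining patients of the phase follow $\pi$.

The trial starts from any rule and proceeds in epochs $k=1,2,\dots$. Epoch $k$ consists of $L^{2J+3}$ phases with $\varepsilon=2^{-k}$, each using the rule returned by the preceding phase. When the next epoch does not fit within the $n$ patients, the current rule becomes $\hat\pi$ and treats those who remain.

**Proposition 1.** *The procedure is well defined. Specifically:*

1. *every block has at most $B$ parts;*
2. *$\sum_aq_a\le1/2$;*
3. *the pricing step terminates, and $\varphi(X_t)\le1$ for every patient of the batch;*
4. *a complete level-$J$ run has $(16L)^J\le L^{2J}-2$ batches.*

## 3. Statistical theory

In this section, we first bound the regret of the trial and then establish lower bounds.

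### 3.1. Convergence rate

The main step is that a phase improves a suboptimal rule at little cost to its own patients.

**Proposition 2.** *Fix $\mathcal D\in\Pi$. Let a phase with inputs $\pi,\varepsilon$ return $\pi^+$. With probability at least $1-n^{-3}$, we have $\mathcal V(\pi^+)\ge\mathcal V(\pi)$, and*
$$\mathcal V(\mathcal D)-\mathcal V(\pi)\ge\varepsilon\quad\text{implies}\quad\mathcal V(\pi^+)\ge\mathcal V(\pi)+\varepsilon L^{-2J-3}.$$
*Moreover, the expected average outcome of the patients in the phase is at least $\mathcal V(\pi)-\varepsilon$.*

**Theorem 1.** *Consider any tree and any class of top–down rules whose comparisons have VC dimension at most $d$. Let patients be independent and identically distributed, with outcomes in $[0,1]$. For all $n\ge2$ and $J\ge1$, the trial of Section 2 satisfies*
$$\max\{\mathrm{Reg}_n,\overline{\mathrm{Reg}}_n\}\le L^{6J+8}\,m^{1/J}\sqrt{\frac mn},\qquad L=\lceil100\,dD\log_2n\rceil .$$
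*In particular, $J=\lceil\{\log m/(6\log L)\}^{1/2}\rceil$ gives the bound*
$$L^{14}\exp\big(5\sqrt{\log m\,\log L}\big)\sqrt{m/n}.$$

The theorem does not require the optimal ITR to lie in $\Pi$. Treatments that are siblings may have unrelated effects.

### 3.2. The roles of depth and adaptivity

Let $\Pi$ now be the class of linear top–down rules on $\mathbb R^p$, $p\ge1$. Write $\mathfrak R_n^{\rm ad}$ for the minimax value of $\mathrm{Reg}_n$ over adaptive trials. Define $\mathfrak R_n^{\rm fix}$ in the same way for *fixed designs*, whose assignments may depend on all covariates but on no outcomes. Define $\mathfrak R_n^{\rm full}$ for the ideal experiment that reveals all $m$ outcomes of each patient. In all three cases $\hat\pi$ may be any randomized rule.

**Theorem 2.** *For every tree, $\mathfrak R_n^{\rm ad}\ge\frac1{80}\min\{1,\sqrt{m/n}\}$. For every complete $b$-ary tree,*
$$\mathfrak R_n^{\rm ad}\ge\frac1{80}\min\Big\{1,\sqrt{\frac{bm}n}\Big\},\quad \mathfrak R_n^{\rm fix}\ge\frac1{80}\min\Big\{1,\frac m{\sqrt n}\Big\},\quad \mathfrak R_n^{\rm full}\ge\frac1{80}\min\Big\{1,\sqrt{\frac mn}\Big\}.$$
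*These bounds hold even if $P$ is known and the optimal ITR belongs to $\Pi$.*

**Corollary 1.** *Let $n(\varepsilon)$ be the least $n$ with $\mathfrak R_n^{\rm ad}\le\varepsilon$. Suppose that $m\to\infty$, $p=m^{o(1)}$, and $m^{-C}\le\varepsilon\le1/100$ for a constant $C$. If $D=m^{o(1)}$, then*
$$n(\varepsilon)=m^{1+o(1)}/\varepsilon^2.$$
*For complete trees, this formula holds if and only if the depth tends to infinity.*

In this regime, on deep complete trees, observing one outcome per patient costs only a factor $m^{o(1)}$ relative to observing all of them. Every fixed design needs $m^{1-o(1)}$ times as many patients as the adaptive trial.

## 4. Discussion

We have shown that a deep hierarchy can reduce the exponent of the number of treatments in the sample size from two to one, with no assumption on the mean outcomes. The saving comes from deciding which treatments to test on which patients. By Theorem 2, no method of analysis can recover it from a fixed design.

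The result concerns orders of growth. The factor $L^{6J+8}$ is far too large for a trial of realistic size, and we report no numerical study. The procedure enumerates $n^{O(dD)}$ sets, needs each outcome before the next assignment, and returns a randomized rule that may lie outside $\Pi$.

Several questions remain open. We do not know whether the factor $m^{o(1)}$ can be replaced by a fixed power of $dD\log n$, or whether a top–down rule can be returned at the same cost. For complete trees of fixed depth $h\ge2$, our bounds do not determine the exponent.

## Appendix A: Proof of conclusions in Section 2

Whenever a phase is used, $m\le N\le n$ and $1/\lambda\le N$. Sauer's lemma gives $|\mathcal G|\le\{2(N+1)^d+1\}^D\le n^{4dD}$. Hence
$$L\ge100D,\qquad m\le n\le2^{L/100},\qquad|\mathcal G|\le2^{L/25}.\tag{A.1}$$

*Proof of Proposition 1.* (1) Within a level-$i$ block, call a node heavy if it has more than $m^{(i-1)/J}$ leaves. If no node is heavy, there is one part. Otherwise, consider the heavy nodes with no heavy child. Their leaf sets are disjoint, so there are at most $m^{1/J}$ of them. Extend the path to each of them down to a leaf. Every part has a heavy parent, so it lies on one of these paths or is a sibling of a node on one. Each path accounts for at most $D+1\le L$ parts.

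(2) With $s_0=1$, we have $L\sum_aq_a\le\sum_a(s_a-s_{a-1})/s_a\le\log(m+1)\le L/2$.

(3) By (2.2), a recorded set contains a sample point and has $\beta$-mass at most one when it is recorded. A sample point starts with mass at least $\lambda/N$, which doubles each time it is included. It therefore lies in at most $1+\log_2(N/\lambda)\le L$ recorded sets.

(4) Each run of positive level contains $16L$ runs of the next level, and $L\ge100$. □

## Appendix B: Proof of conclusions in Section 3

In B.1–B.4 we fix one phase and a comparator $\mathcal D\in\Pi$. We analyze the complete level-$J$ run, as if it were never stopped. The actual phase agrees with it through the first successful batch.

Let $R_t(0)$ be the outcome under a treatment drawn from $\pi(\cdot|X_t)$. Put $\Delta_a(x)=E\{R(a)-R(0)\mid X=x\}$, and write $P\psi=\int\psi\,dP$.

We repeatedly use the following inequality. If $Y_t\le1$ are adapted and $y>0$, then with probability at least $1-e^{-y}$,
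$$\sum_{t=1}^NY_t\le\sum_{t=1}^NE_{t-1}(Y_t+Y_t^2)+y.\tag{B.1}$$
It follows from $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality. For $0\le\psi\le1$, the choices $Y_t=\pm\psi(X_t)/2$ show that each of
$$P_N\psi\le\tfrac32P\psi+2L/N,\qquad P\psi\le2P_N\psi+4L/N\tag{B.2}$$
fails with probability at most $e^{-L}$.

### B.1. The pilot

Replace each comparison set of $\mathcal D$ by its representative in $\mathcal S_0$. Put $g_{\rm root}=\mathcal X$. For a child $c$ of $v$, let $g_c$ be the subset of $g_v$ on which $c$ beats all its siblings under the new comparisons. Then $g_v\in\mathcal G$ for every $v$, and siblings have disjoint regions. Define
$$u_v(C)=\sum_{\text{leaves }a\text{ under }v}P(1_{g_a\cap C}\Delta_a).$$
This signed quantity is additive in $C$ and over the parts of a block. For the parts $c$ of a block $v$, we also have $\sum_c\omega_c(g_c)\le\omega_v(g_v)$.

**Lemma S1.** *Except with probability $2(2N+1)^{2d}2^{-L}+n|\mathcal G|e^{-L}$,*
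$$\mathcal V(\mathcal D)-\mathcal V(\pi)\le u_{\rm root}(\mathcal X)+\varepsilon/L,\tag{B.3}$$
*and, for every batch, every node $v$ and every $g\in\mathcal G$,*
$$\max\{P(g),P_N(g)\}\le3\omega_v(g).\tag{B.4}$$

*Proof.* We use the net theorem [7, Appendix A2]. For a class with growth function $\Gamma$ and for $\delta N\ge8$, it states that some member of probability exceeding $\delta$ avoids all $N$ sample points with probability at most $2\Gamma(2N)2^{-\delta N/2}$.

Apply it with $\delta=2L/N$ to the symmetric differences of members of $\mathcal S$, for which $\Gamma(2N)\le(2N+1)^{2d}$. Each comparison then differs from its representative on a set of probability at most $2L/N$. There are at most $(D+1)(m-1)/2\le mD$ sibling pairs. Outside the union of these sets, $x\in g_a$ if and only if $\mathcal D(x)=a$. The error in (B.3) is therefore at most $4mDL/N\le\varepsilon/L$.

The second pilot group and the covariates of the batches are independent of $\mathcal G$. By (B.2), $P(g)\le2\mu(g)+4L/N$ and $P_N(g)\le3\mu(g)+8L/N$. Since $8L/N\le1/m$, (B.4) follows. □

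### B.2. One batch

Throughout this subsection we condition on the history before the batch. Put $\eta_a=\lambda e_a/L$, so that $\eta_a/q_a=\zeta_a$ on $\tilde C_a$.

**Lemma S2.** *For each $a$ and $g\in\mathcal G$, except with probability $2e^{-L}$,*
$$\sum_{t:\,X_t\in g}O_{at}\,\zeta_a(X_t)\{R_t(a)-R_t-6\zeta_a(X_t)\}\le3L.\tag{B.5}$$
*Moreover,*
$$E\sum_{t=1}^N\{R_t(0)-R_t\}\le m/\lambda+N\lambda Ps_m.\tag{B.6}$$

*Proof.* Condition also on the earlier patients of the batch, on the covariates and potential outcomes of patient $t$, and on an offer to $a$. Put
$$S=\zeta W+\lambda w_0,\qquad U_1=\zeta(\ell-\hat\ell_1),\qquad U_0=\lambda(\ell-\hat\ell_0).$$
Since $\zeta W=zS$ and $\lambda w_0=(1-z)S$,
$$E(WU_1+w_0U_0)=S\,E\frac{I\ell\zeta}{z+\zeta}\le\zeta S.$$
Using $\lambda\le\zeta$, we also have
$$E(WU_1^2+w_0U_0^2)\le\zeta Sz\Big(1+\frac1z\Big)+\lambda S(1-z)\Big(1+\frac1{1-z}\Big)\le3\zeta S.$$
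As $U_0,U_1\le1$, it follows that $E(We^{U_1}+w_0e^{U_0})\le W+w_0+4\zeta S$.

Next, $Ee^{U_j}\ge1+EU_j\ge0.9$ for $j=0,1$. The factors $1-5\zeta^2$ and $1-5\lambda\zeta$ therefore remove at least $4.5\zeta S$ in expectation. Thus $w_0+\sum_gw(g)$ is a positive supermartingale starting at $2$.

Except with probability $e^{-L}$, the final weight satisfies $w(g)\le2e^L$. We have $-\log(1-5x)\le6x$ for $0\le x\le0.01$, and $\log(2|\mathcal G|)\le L$. Taking logarithms gives
$$\sum\{\zeta(\ell-\hat\ell_1)-6\zeta^2\}\le2L,$$
where the sum is over offered patients in $g$. Put $\ell_1=1-R_t(a)$. The inequality $e^x\le1/(1-x)$ for $x<1$ gives
$$Ee^{\zeta\hat\ell_1}=1-z+ze^{\zeta\ell_1/(z+\zeta)}\le1+\zeta\ell_1\le e^{\zeta\ell_1}.$$
Hence $\sum\zeta(\hat\ell_1-\ell_1)\le L$ except with probability $e^{-L}$. Adding the two bounds proves (B.5).

By Jensen's inequality, the final $w_0$ satisfies $E\log w_0\le\log2$. Since $\hat\ell_0$ is conditionally unbiased for $1-R_t(0)$,
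$$E\sum_tO_{at}\{R_t(0)-R_t\}\le1/\lambda+6NP(q_a\zeta_a).$$
Sum over $a$ and use $\sum_aq_a\zeta_a\le\lambda s_m/L$ to obtain (B.6). □

**Lemma S3.** *Except with probability $8m|\mathcal G|e^{-L}$, both of the following hold. For all $a$ and $g\in\mathcal G$,*
$$P(1_{g\cap C_a}\Delta_a)\le21\lambda P_N(g)+\sum_{a'\le a}\sigma_{a'}(g)+\frac{2\tau}{e_a}.\tag{B.7}$$
*The candidate rule satisfies*
$$\mathcal V(\pi')-\mathcal V(\pi)\ge\frac1L\sum_a\beta_a(\mathcal X)-6\lambda Ps_m.\tag{B.8}$$

*Proof.* Fix $a$ and $g$, and write $Z=g\cap\tilde C_a$. Let $Y_t'=0$ if $X_t\notin Z$, and otherwise let
$$Y_t'=\{R_t(a)-6\zeta_a(X_t)\}\frac{O_{at}}{q_a(X_t)}-2R_tO_{0t}.$$
Dividing (B.5) by $\eta_a$ gives $N\hat u_a(g)\ge\sum_tY'_t-3L/\eta_a$. We have $|\eta_aY_t'|\le1$ and
$$E(\eta_aY'_t)^2\le\eta_a^2P\{1_Z(1/q_a+2)\}\le2\eta_aP(1_Z\zeta_a).$$
Applying (B.1) to $-\eta_aY_t'$ with $y=L$ yields
$$\hat u_a(g)\ge P\{1_Z(\Delta_a-8\zeta_a)\}-4L/(\eta_aN).$$

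Let $\psi=1_g\min\{1,10\zeta_a\}$. Then $\psi\ge8\zeta_a$ on $Z$, and $\psi=1\ge\Delta_a$ on $(g\cap C_a)\setminus Z$. The first term on the right is therefore at least $P(1_{g\cap C_a}\Delta_a)-P\psi$. By (B.2) and $8L/(\eta_aN)=\tau/e_a$,
$$P(1_{g\cap C_a}\Delta_a)\le\min\{1,\hat u_a(g)\}+20\lambda P_N(1_gs_a)+\tau/e_a.$$
The minimum may be inserted because the left side is at most one. At the end of the turn of $a$, condition (2.2) fails, so
$$\min\{1,\hat u_a(g)\}\le\lambda P_N(g)+\sum_{a'\le a}\beta_{a'}(g)+\tau/e_a.$$
The definitions of $s_a$ and $\sigma_a$ now give (B.7).

For (B.8), apply (B.1) to $\eta_a$ times the summands of $\hat u_a(g)$, which obey the same second moment bound. Apply it also to $-\lambda1_Z(X_t)$. For all $a$ and $g$ this gives
$$\hat u_a(g)\le P\{1_Z(\bar z_a\Delta_a+2\zeta_a)\}+\frac{L^2}{\lambda Ne_a},\qquad(1-\lambda)P(Z)\le P_N(Z)+\frac L{\lambda N}.\tag{B.9}$$

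There are at most $(m|\mathcal G|)^k\le e^{kL}$ possible sequences of $k$ recorded pairs. For each sequence, apply (B.1) to $\lambda\min\{1,\varphi(X_t)\}$ with $y=2kL$. The total failure probability over $k\ge1$ is at most $2e^{-L}$. The recorded sequence has $\varphi\le1$ on the sample, so
$$P\min\{1,\varphi\}\ge P_N\varphi-\lambda-2kL/(\lambda N).$$
The second part of (B.9) gives $P\varphi\le P_N\varphi+2\lambda+2k/(\lambda N)$. Consequently,
$$P(\varphi-1)_+\le3\lambda+3kL/(\lambda N).\tag{B.10}$$

By (2.3) and $|\Delta_a|\le1$,
$$\mathcal V(\pi')-\mathcal V(\pi)\ge\frac1L\sum_jP(1_{Z_j}\bar z_{a_j}\Delta_{a_j})-P(\varphi-1)_+.$$
By (2.2), each recorded estimate exceeds the mass added at that step by at least $\tau/e_{a_j}$. In addition,
$$\frac1L\sum_j1_{Z_j}\zeta_{a_j}\le\varphi\min\{\tfrac1{10},\lambda s_m\}\le\lambda s_m+\tfrac1{10}(\varphi-1)_+.$$
The first part of (B.9) therefore yields
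$$\mathcal V(\pi')-\mathcal V(\pi)\ge\frac1L\sum_a\beta_a(\mathcal X)+\frac{7kL}{\lambda N}-2\lambda Ps_m-1.2\,P(\varphi-1)_+.$$
Now (B.10) and $s_m\ge1$ prove (B.8). We used at most six events of failure probability $e^{-L}$ for each pair $(a,g)$, together with the union over sequences. □

### B.3. The recursion

Draw in advance all patient variables, including the treatments drawn from $\pi$ and the uniform variables for offers and gates. Independently draw all rankings. This is possible because the schedule of a complete run is deterministic.

**Lemma S4.** *Fix the pilot, and the patient variables and rankings used within a run. Then the output $\sigma_v$ depends on the inputs only through those of $v$ and of the blocks to its left.*

*Proof.* In a batch, the offer interval, gate and estimates of $a$ involve only the inputs of treatments $a'\le a$. The controls do not depend on any input, and pricing proceeds from left to right. This proves the claim at level 0.

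At level $i$, the inputs of the parts of $v$ are determined by $(C_v,e_v)$, the rankings and the earlier outputs of these parts. The claim follows by induction on the level and, within a level, on the iteration. □

**Lemma S5.** *Let $b\le\min\{B,m\}$ and $x_1,x_2>0$. Suppose real numbers $y_1,\dots,y_b$ have a sum exceeding $LB(2x_1+x_2)$. Under a uniform ranking, with probability at least $1/2$ some $c$ satisfies $y_c-x_1r(c)\ge x_2$.*

*Proof.* Since $\sum_{k\le b}1/k\le L$, there is a $k$ for which the $k$ largest numbers are all at least $B(2x_1+x_2)/k$. The first $\lceil b/k\rceil$ ranks miss all of them with probability at most $(1-k/b)^{b/k}\le e^{-1}$. Otherwise one of them has $r(c)\le2B/k$, and then $y_c-x_1r(c)\ge Bx_2/k\ge x_2$. □

The next lemma shows that the signals account for the whole advantage of the comparator, up to small additive errors. For a block $v$ in a run, define
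$$\rho_v=21\lambda\sum_{\text{batches of the run}}P_N+\sum_{v'\text{ left of }v}\sigma_{v'}.$$
Put $\tau_i=2\tau(3LB)^i$ and $\theta_i=(2^i-1)LB\theta$.

**Lemma S6.** *Outside an event of probability $nme^{-L}$, the following holds. If (B.7) holds in all batches, then every level-$i$ run and every level-$i$ block $v$ satisfy*
$$u_v(C_v)\le(\rho_v+\sigma_v)(g_v)+\tau_i/e_v+\theta_i\omega_v(g_v).\tag{B.11}$$

*Proof.* We first define the exceptional event. Fix a run of level $i\ge1$, a block $v$ and an iteration. Let $\rho^{\rm s}$ be the measure $\rho_c$ of the leftmost part $c$ of $v$ in the scouting run. Define $\rho^{\rm f}$ likewise for the focusing run. For each part $c$ of $v$, put
$$y_c=u_c(C_v\setminus F_v)-\rho^{\rm s}(g_c)-\theta_{i-1}\omega_c(g_c).$$
Set $x_1=\tau_{i-1}/e_v$ and $x_2=\theta\omega_v(g_v)$. Call the iteration *good* for $v$ if
$$\sum_cy_c\le LB(2x_1+x_2),\tag{B.12}$$
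or if some part satisfies $y_c-x_1r(c)\ge x_2$.

Condition on the past and on all the randomness of this iteration except the ranking of the parts of $v$ in step 1. By Lemma S4, $\rho^{\rm s}$ and all the $y_c$ are then fixed, while the ranking is still uniform. By Lemma S5, the iteration is good with conditional probability at least $1/2$.

By the Azuma–Hoeffding inequality, at least $2L$ of the $8L$ iterations are good, except with probability $e^{-L}$. There are at most $nm$ pairs consisting of a run and a block. We exclude the exceptional events of all of them.

We now use induction on $i$. For $i=0$, (B.11) is (B.7) with $g=g_a$. Let $i\ge1$. In a scouting run, each part $c$ of $v$ has $\rho_c+\sigma_c\le\rho^{\rm s}+\sigma_v^{\rm s}$. The induction hypothesis thus gives
$$\sigma_v^{\rm s}(g_v)\ge\sigma_v^{\rm s}(g_c)\ge y_c-x_1r(c).$$
Hence a good iteration that violates (B.12) doubles $\alpha_v(g_v)$.

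Once $\alpha_v(g_v)\ge1$, we have $g_v\subset F_v$. Then $\sigma^{\rm s}_v(g_v)=0$, and this weight is never doubled again. There are therefore at most $\lceil\log_2(m|\mathcal G|)\rceil\le L$ doublings, so some iteration satisfies (B.12). In that iteration,
$$u_v(C_v\setminus F_v)\le\rho^{\rm s}(g_v)+2LB\tau_{i-1}/e_v+(\theta_{i-1}+LB\theta)\omega_v(g_v).$$
Apply the induction hypothesis to the focusing run of the same iteration, and sum over the disjoint regions $g_c$. This gives
$$u_v(C_v\cap F_v)\le(\rho^{\rm f}+\sigma_v^{\rm f})(g_v)+B\tau_{i-1}/e_v+\theta_{i-1}\omega_v(g_v).$$
Add the last two displays. Since $\rho^{\rm s}+\rho^{\rm f}\le\rho_v$, $\sigma_v^{\rm f}\le\sigma_v$ and $\theta_i=2\theta_{i-1}+LB\theta$, we obtain (B.11). □

**Lemma S7.** *If (B.4) holds, then every batch not preceded by a successful batch satisfies*
$$\lambda\max\{Ps_m,P_Ns_m\}\le\kappa/L^2.\tag{B.13}$$
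*If such a batch is itself unsuccessful, then $\sum_a\sigma_a(\mathcal X)\le2\kappa$.*

*Proof.* We use induction over the batches. The signals of all earlier batches have total mass at most $2\kappa L^{2J}\le\varepsilon$.

Consider a run of positive level containing the current batch, and put $\Phi_v=\sum_g\alpha_v(g)\omega_v(g)$. Initially $\sum_v\Phi_v\le2$. Step 4 of Algorithm 2 increases $\Phi_v$ by at most
$$\frac1\theta\sum_g\alpha_v(g)\sigma_v^{\rm s}(g)=\frac1\theta\int\sum_{g\ni x}\alpha_v(g)\,d\sigma_v^{\rm s}(x)\le\frac{\sigma_v^{\rm s}(\mathcal X)}\theta,$$
because $\sigma_v^{\rm s}$ is carried by the complement of $F_v$. At the current batch, therefore, $\sum_v\Phi_v\le2+\varepsilon/\theta\le2\varepsilon/\theta$.

Let $P'$ be either $P$ or the current $P_N$. By Markov's inequality and (B.4), $P'(F_v)\le3\Phi_v$. Call $\sum_ve_vP'(C_v)$ the load of a run, and follow the chain of runs containing the current batch.

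- The level-$J$ run has load one.
- A scouting run has at most $L$ times the load of its parent run.
- A focusing run has load at most $B\sum_vP'(F_v)\le6B\varepsilon/\theta$.

The load of the batch is $P's_m-1$. Hence
$$P's_m\le1+6B^2L^{2J+2}\le B^2L^{2J+3}=\kappa/(\lambda L^2).$$
If the batch is unsuccessful, its signals have total mass at most $\kappa+20\lambda P_Ns_m\le2\kappa$. □

### B.4. Proof of Proposition 2

By (A.1) and $(2N+1)^{2d}\le n^{6d}$, the exceptional events of Lemmas S1, S3 and S6 have total probability at most $12\cdot2^{-0.94L}\le n^{-3}$. Work outside these events.

If some batch succeeds, apply (B.8) and (B.13) to the first one. This gives
$$\mathcal V(\pi^+)-\mathcal V(\pi)\ge\kappa/L-6\kappa/L^2\ge\kappa/L^2=\varepsilon L^{-2J-3}.$$

If no batch succeeds, then $\pi^+=\pi$. By (B.3), (B.11) at the root and Lemma S7,
$$\mathcal V(\mathcal D)-\mathcal V(\pi)\le\varepsilon/L+21\lambda L^{2J}+2\kappa L^{2J}+\tau_J+2\theta_J.$$
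From (2.1), we have $21\lambda L^{2J}\le\varepsilon/L$ and $2\kappa L^{2J}=2\varepsilon/L$. Also $2\theta_J\le2^{J+1}\varepsilon/L^{J+1}\le\varepsilon/L$. Since $(3LB)^J\le L^{3J}m$,
$$\tau_J\le\frac{16\,m^{1+2/J}L^{7J+10}}{\varepsilon N}\le\frac\varepsilon L.$$
Thus $\mathcal V(\mathcal D)-\mathcal V(\pi)\le6\varepsilon/L<\varepsilon$. This proves the claims about $\pi^+$.

It remains to bound the loss during the phase. Whether a batch is carried out, and whether it has $\lambda Ps_m\le\kappa$, are both determined before it starts. If both hold, (B.6) bounds its expected loss relative to $\pi$ by $m/\lambda+N\kappa\le\varepsilon N/2$. By Lemma S7, a batch is carried out with $\lambda Ps_m>\kappa$ with probability at most $n^{-3}\le\varepsilon/2$, and its loss is then at most $N$. All other patients follow $\pi$. □

### B.5. Proof of Theorem 1

Put $M=\lceil m^{1+2/J}\rceil L^{11J+15}$, so that epoch $k$ has $M4^k$ patients. We show that both regrets are at most $10\sqrt{M/n}$. This is trivial if $n<4M$. Otherwise let $K\ge1$ be the last epoch. Then $M4^K\le n<\frac{16}3M4^K$.

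Fix $\mathcal D\in\Pi$, and apply Proposition 2 to each phase conditionally on its past. With probability at least $1-n^{-2}$, its conclusions about $\pi^+$ hold in all phases. On this event the gap $\mathcal V(\mathcal D)-\mathcal V(\pi)$ never increases.

Suppose the gap is at most $2^{1-k}$ at the start of epoch $k$, as it is for $k=1$. While the gap is at least $2^{-k}$, each of the $L^{2J+3}$ phases reduces it by at least $2^{-k}L^{-2J-3}$. It is therefore at most $2^{-k}$ at the end of the epoch. By induction,
$$\mathcal V(\mathcal D)-E\mathcal V(\hat\pi)\le2^{-K}+n^{-2}\le10\sqrt{M/n}.$$
Using also the last assertion of Proposition 2,
$$\sum_{t=1}^n\{\mathcal V(\mathcal D)-ER_t\}\le\sum_{k=1}^K3\cdot2^{-k}M4^k+n2^{-K}+n^{-1}\le10\sqrt{Mn}.$$

The trial does not depend on $\mathcal D$, so we may take the supremum over $\Pi$. Since $L\ge100$, we have $10\sqrt M\le L^{6J+8}m^{1/2+1/J}$. For the stated choice of $J$, both $L^{6(J-1)}$ and $m^{1/J}$ are at most $\exp\sqrt{6\log m\log L}$, and $2\sqrt6<5$. □

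### B.6. Proof of Theorem 2

Let $X$ be uniform on $T$ fixed points of a line, called types. Each type $x$ has a special treatment $a_x$, and the vector $(a_x)$ is drawn from a prior specified below. Given $X=x$, the outcomes are independent Bernoulli variables with means $1/2+\gamma1\{a=a_x\}$, where $\gamma\le1/8$.

In each construction, the types sent to any one child of a node are consecutive among the types reaching that node. Take a convex piecewise linear function with a break between each two successive groups, and use its pieces as the scores of the corresponding children. Give unused children sufficiently low constant scores. By Remark 1, the optimal rule $x\mapsto a_x$ is then in $\Pi$.

Fix a type $x$. Let $\mathbb Q$ be the joint law of the prior draw and the experiment. Let $\mathbb Q_x$ be the same law with the mean of $a_x$ at type $x$ lowered to $1/2$. Let $N_x$ count the observed outcomes of $a_x$ on patients of type $x$. Each construction has the following two properties for some $\nu$.

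- **(a)** Given the other special treatments, and possibly further information on the prior draw, $a_x$ is uniform on a set of at least two leaves.
- **(b)** $E_{\mathbb Q_x}N_x\le n/\nu$.

Under $\mathbb Q_x$ and the conditioning in (a), the data are independent of $a_x$. Hence $E_{\mathbb Q_x}\hat\pi(a_x|x)\le1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb Q_x\|\mathbb Q)=-\tfrac12\log(1-4\gamma^2)\,E_{\mathbb Q_x}N_x\le4\gamma^2n/\nu.$$
Take $\gamma=\frac18\min\{1,\sqrt{\nu/n}\}$. Pinsker's inequality gives $E_{\mathbb Q}\hat\pi(a_x|x)\le3/4$ for every $x$. The Bayes regret is therefore at least $\frac1{32}\min\{1,\sqrt{\nu/n}\}$. Since $32\sqrt6<80$, the following constructions prove the theorem.

*Any tree, adaptive trial.* Take $T=1$ and a uniformly distributed special treatment. Then $\nu=m$.

*Complete tree, adaptive trial.* Take $T=\lfloor b/2\rfloor\ge b/3$. Assign the types to distinct children of the root uniformly at random, and choose each $a_x$ uniformly under its child. Given the others, $a_x$ is uniform on $(b-T+1)m/b\ge\max\{2,m/2\}$ leaves. By the conditional independence above, $E_{\mathbb Q_x}N_x\le2n/(Tm)$. Thus $\nu=bm/6$.

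*Complete tree of depth $h$, fixed design or all outcomes.* The types are the words $y\in\{1,\dots,b\}^h$ with $y_h\le\lfloor b/2\rfloor$, placed in lexicographic order. Thus $T\ge m/3$. For every prefix $w$, independently draw a uniform permutation $\chi_w$ of $\{1,\dots,b\}$. Let $a_y$ be the leaf with address
$$\big(\chi_\emptyset(y_1),\ \chi_{y_1}(y_2),\ \dots,\ \chi_{y_1\cdots y_{h-1}}(y_h)\big).$$
Given its parent and the other special treatments, $a_y$ is uniform on $b-\lfloor b/2\rfloor+1\ge2$ leaves. Marginally it is uniform on all $m$ leaves.

In a fixed design, the covariates and assignments are independent of the prior draw. Hence $E_{\mathbb Q_y}N_y=n/(Tm)$, and $\nu=m^2/3$. When all outcomes are observed, $E_{\mathbb Q_y}N_y=n/T$, and $\nu=m/3$. □

### B.7. Proof of Corollary 1

Suppose $D=m^{o(1)}$. Fix $\delta>0$ and an integer $J>2/\delta$, and take $n=\lceil m^{1+\delta}/\varepsilon^2\rceil$. Then $L=m^{o(1)}$. Theorem 1 gives regret at most $m^{1/J-\delta/2+o(1)}\varepsilon$, which is at most $\varepsilon$ for large $m$. Conversely, Theorem 2 gives $n(\varepsilon)\ge m/(80\varepsilon)^2$.

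For complete trees with depth $h\to\infty$, we have $D\le m^{1/h}\log_2m=m^{o(1)}$. If $h$ stays bounded along a subsequence, Theorem 2 gives $n(\varepsilon)\ge m^{1+1/h}/(80\varepsilon)^2$ along it, so the formula fails. □
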